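# A Dual Algorithm with Finite Cumulative Gap for Voltage Regulation with Discrete Loads

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study price-based voltage regulation when some loads have discrete power rates and the operator observes only the resulting voltages. For the stochastic dual algorithm of Zhou, Liu, Dall'Anese, and Chen, the running average of the dual function converges without a stated rate. Under the same assumptions, we design a deterministic algorithm whose dual gaps have a finite sum, even though the rounding errors do not decay. The running average thus converges at the optimal order $1/k$, with a constant polynomial in the number of nodes $N$. The prices converge to optimal prices. The average cost error and the violation of the voltage limits by the average voltages are also $O(1/k)$, with a constant $N^{O(N)}$. No uniqueness or growth condition on the dual is needed, and the bounds extend to non-convex costs. With independent randomized rounding, in contrast, no price update improves on $k^{-1/2}$ in the worst case.

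## I. Introduction

Prices let a distribution operator regulate voltages with devices that it neither owns nor models. Each customer minimizes its own cost at the posted price, and the operator corrects the price from the resulting voltages [2]. Air conditioners and many vehicle chargers, however, have only a few power rates. Their set points must be rounded, and the rounding error does not shrink as the prices settle.

Zhou, Liu, Dall'Anese, and Chen [1] round at random and use diminishing stepsizes. Their main result [1, Theorems 3–4] states that the multipliers converge almost surely to a random vector with optimal mean, and that the running average of the dual function tends to the optimal value. The sequel [3] allows constant stepsizes for a regularized Lagrangian, whose saddle point differs from the exact one.

The deterministic alternative is error diffusion, which keeps the accumulated rounding error bounded [4], [5]; see also [6]. For smooth unconstrained convex objectives, gradient steps with such telescoping errors give $O(k^{-2/3})$ [7], [8]. For time averages of non-convex decisions, [9] obtains $O(k^{-1/2})$ in general, and $O(1/k)$ when the multiplier is unique and the dual function is locally polyhedral.

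Finite total suboptimality is attainable with *exact* subgradients, through low-regret cutting-plane methods [10]–[13]. These results leave two difficulties open here. Their robust variants pay for the total corruption of the feedback, which a bound on accumulated rounding errors does not limit. They also control regret only against the optimal multiplier, whereas an $O(1/k)$ voltage bound calls for control against other multipliers as well.

In this paper we bound the regret against all multipliers in a box, uniformly in time, assuming only that the gradient errors have bounded partial sums. This yields the order $1/k$ for the dual gap, the cost, and the voltages together. We borrow error diffusion [4], the shallow-cut ellipsoid step [14], and recursion over axis-parallel slices of a shrinking region, which was used in [15] to chase nested convex bodies. The new ingredient is a repayment step that cancels the voltage violation accumulated by each bisection test, at a cost proportional to the size of the current region.

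Section II gives the model. Section III presents the algorithm and its guarantees, and Section IV shows why both the rounding and the price update of [1] have to change. Section V concludes, and the Appendix contains the proofs.

## II. System Model and Problem Formulation

### A. Network Model

We use the model of [1]. The network has $N$ nodes besides the substation, with real and reactive injections $p,q\in\mathbb R^N$. The voltage magnitudes are
$$\hat v=Rp+Xq+a,$$
and their limits are $\underline v\le\hat v\le\overline v$.

### B. Node and Device Model

Customer $i$ chooses the vector $z_i$ of injections of its devices. These add to a fixed uncontrollable injection to give $(p_i,q_i)$. Fast devices are continuously adjustable. A slow device $d$ exchanges only real power and can change its set point once every $M$ iterations. It has finitely many power rates, with consecutive rates at most $\Delta_{i,d}$ apart. Its relaxed feasible set is an interval within the convex hull of these rates.

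Let $\mathcal Z_i$ be the relaxed feasible set of customer $i$ and $C_i$ its cost. Both are private. Write $\mathcal Z=\prod_i\mathcal Z_i$ and $C(z)=\sum_iC_i(z_i)$.

**Assumption 1.** Each $\mathcal Z_i$ is convex and compact, and each $C_i$ is continuous and $\sigma$-strongly convex, with $\sigma>0$.

### C. Problem Formulation

Put $n=2N$ and $g(z)=(\underline v-\hat v,\ \hat v-\overline v)\in\mathbb R^n$. The relaxed social-welfare problem is
$$\min_{z\in\mathcal Z}\ C(z)\quad\text{s.t.}\quad g(z)\le0.\tag{1}$$

**Assumption 2.** Problem (1) satisfies Slater's condition.

Define
$$\mathcal L(z,\mu)=C(z)+\mu^\top g(z),\qquad h(\mu)=\min_{z\in\mathcal Z}\mathcal L(z,\mu).$$
The function $h$ is concave and Lipschitz. It attains its maximum $h^*$ over $\mathbb R^n_+$, and $h^*=C(z^*)$, where $z^*$ solves (1). Fix any maximizer $\mu^*$.

## III. Distributed Algorithm Design

### A. Signal Design and Power Rate Recovery

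We group the iterations into *frames* $t=1,2,\dots$ of length $M$, and hold prices and set points constant within each frame. The operator chooses $\mu(t)=(\underline\mu(t),\overline\mu(t))$ and posts
$$\alpha(t)=R^\top(\underline\mu(t)-\overline\mu(t)),\qquad\beta(t)=X^\top(\underline\mu(t)-\overline\mu(t)).$$
Customer $i$ minimizes $C_i(z_i)-\sum_d(\alpha_ip_{i,d}+\beta_iq_{i,d})$ over $\mathcal Z_i$. Together these responses form a minimizer $x(t)$ of $\mathcal L(\cdot,\mu(t))$.

The implemented injections $z(t)$ agree with $x(t)$ on the fast devices. Each slow device takes the nearest rate below or the nearest rate above its response, as in [1]. It chooses the one that minimizes the absolute value of its accumulated rounding error.

This accumulated error stays in $[-\Delta_{i,d}/2,\Delta_{i,d}/2]$. Indeed, its two candidate values bracket the previous value and differ by at most $\Delta_{i,d}$, so one of them lies in that interval.

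The operator observes $\hat g_t=g(z(t))$, but not $g_t=g(x(t))$. For every $\nu$,
$$g_t^\top(\nu-\mu(t))=\mathcal L(x(t),\nu)-h(\mu(t))\ge h(\nu)-h(\mu(t)).\tag{2}$$
For a finite set $I$ of consecutive frames, define the sums, the regret, and the price variation by
$$S_I=\sum_{t\in I}g_t,\qquad\hat S_I=\sum_{t\in I}\hat g_t,$$
$$\mathcal R_I(\nu)=\sum_{t\in I}g_t^\top(\nu-\mu(t)),\qquad V_I=\sum_{t,t+1\in I}\|\mu(t+1)-\mu(t)\|_1.$$
Note that
$$\mathcal R_I(\nu)=\mathcal R_I(\nu')+S_I^\top(\nu-\nu').\tag{3}$$

Let $B>0$ bound both $\max_i\sum_{j,d}|R_{ij}|\Delta_{j,d}$ and $\|g(z)\|_\infty$ over all implementable $z$. Then
$$\|\hat g_t\|_\infty\le B,\qquad\|\hat S_I-S_I\|_\infty\le B\quad\text{for all }t\text{ and }I.\tag{4}$$
Let $\rho>0$ satisfy $\rho\ge2\|\mu^*\|_\infty$, and put $Q_0=[0,\rho]^n$. We first take $B$ and $\rho$ as known. Proposition 1 removes this requirement.

### B. Inner Iteration: Bisection with Repayment

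A box $Q$ is a product of compact intervals $Q_l$. A box $W\subseteq Q$ *touches the top* in coordinate $l$ if $\max W_l=\max Q_l$, and *touches the bottom* if $\min W_l=\min Q_l$. Let $P_{W,Q}(S)$ be obtained from $S$ by setting to zero the positive entries where $W$ touches the top and the negative entries where $W$ touches the bottom. Put
$$\Lambda_m=20000^m\,m!.$$

The following procedure takes a box $Q\subseteq\mathbb R_+^n$ with sides at most $w>0$, and a set $F$ of $m$ coordinates such that $Q_l$ is a point for $l\notin F$. It posts one multiplier per frame until its caller stops it, together with all calls nested in it.

**Algorithm 1: Search$(Q,F,w)$**

If $m=0$, post the only point of $Q$ in every frame. Otherwise set $K=Q$, $Z=0$, and $\Theta=104\Lambda_{m-1}B$. For rounds $j=0,1,\dots$:

1. Set $w_j=(3/4)^jw$ and $W=Q\cap(K+[-8w_j,8w_j]^n)$.
2. For each $l\in F$ in turn:
   - *Test.* Let $b$ be the midpoint of $K_l$, and call Probe$(l,b,\Theta)$. If it ends with $\hat S_l>0$, replace $K_l$ by $K_l\cap[b-w_j/4,\infty)$. Otherwise replace $K_l$ by $K_l\cap(-\infty,b+w_j/4]$.
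   - *Repayment.* If $|Z_i|\ge3\Theta$ for some $i$, pick one such $i$ and call Probe$(i,b,2\Theta)$. Here $b=\max K_i+w_j$ if $Z_i>0$, and $b=\min K_i-w_j$ if $Z_i<0$.

**Probe$(l,b,H)$.** Start Search$(W\cap\{\mu_l=b\},\,F\setminus\{l\},\,17w_j)$, and let $\hat S$ be the sum of the $\hat g_t$ observed since then. Stop after the first frame with $|\hat S_l|\ge H$, and set $Z\leftarrow P_{W,Q}(Z+\hat S)$.

The box $K$ localizes a maximizer of $h$ on $Q$. The vector $Z$ records the accumulated constraint values that remain to be cancelled. A probe may run forever.

**Lemma 1.** *Under (2) and (4), Search$(Q,F,w)$ posts only points of $Q$. Every initial segment $I$ of its frames satisfies*
$$\max_{\nu\in Q}\mathcal R_I(\nu)\le\Lambda_mBw,\qquad V_I\le\Lambda_mw.$$

### C. Outer Iteration

Lemma 1 already gives a finite cumulative gap. To obtain a polynomial constant, we run Search only on very small boxes and position them with an ellipsoid. Put
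$$\Lambda=\Lambda_n,\quad r=\rho/\Lambda,\quad J=1+8n^2\ln(\sqrt n\,\Lambda),\quad\Gamma=10n^2J.$$
Thus $\Gamma=O(n^5\log n)$ and $\Lambda=n^{O(n)}$. Let $e_l$ denote the $l$th unit vector.

**Algorithm 2: Price update**

Maintain an ellipsoid $E=\{c+L\xi:\|\xi\|_2\le1\}$ with $L$ invertible. Initially $E$ is the ball of radius $\sqrt n\rho$ about $0$. Repeat the following *stage*:

1. Set $W=Q_0\cap(c+[-r,r]^n)$.
2. If $W$ is empty, take $s=e_l$ for some $l$ with $c_l<-r$, or $s=-e_l$ for some $l$ with $c_l>\rho+r$.
3. Otherwise start Search$(W,\{1,\dots,n\},2r)$, and let $\hat S$ be the sum of the $\hat g_t$ observed in this stage. Stop after the first frame in which $s=P_{W,Q_0}(\hat S)$ satisfies $\|L^\top s\|_2\ge8n^2B\rho$.
4. With $u=L^\top s/\|L^\top s\|_2$, replace $E$ by the ellipsoid
$$\Big\{c+L\xi:\ \|\xi\|_2^2+\tfrac1n\big(u^\top\xi+\tfrac1{4n}\big)(u^\top\xi-1)\le1\Big\}.\tag{5}$$

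The operator uses only the voltages. Apart from the updates (5), it performs $O(n^2)$ arithmetic operations per frame.

**Lemma 2.** *Under (2) and (4), Algorithm 2 starts at most $J$ stages. For every $I=\{1,\dots,T\}$,*
$$\mathcal R_I(\mu^*)\le\Gamma B\rho,\qquad\max_{\nu\in Q_0}\mathcal R_I(\nu)\le\Gamma\Lambda B\rho,\qquad V_I\le2nJ\rho.$$

### D. Performance Analysis

**Theorem 1.** *Under Assumptions 1–2, Algorithm 2 with the rounding of Section III-A has the following properties.*

*(i) The dual gaps and the squared response errors are summable:*
$$\sum_{t=1}^\infty\Big[h^*-h(\mu(t))+\frac\sigma2\|x(t)-z^*\|_2^2\Big]\le\Gamma B\rho.\tag{6}$$

*(ii) The multipliers have total variation at most $2nJ\rho$ and converge to an optimal multiplier.*

*(iii) For every $T\ge1$,*
$$\frac1T\sum_{t=1}^Tg(z(t))\le\frac{3\Gamma\Lambda B}{T}\mathbf 1,\qquad\Big|\frac1T\sum_{t=1}^TC(x(t))-h^*\Big|\le\frac{\Gamma\Lambda B\rho}{T}.\tag{7}$$

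Iteration $\kappa$ belongs to frame $\lceil\kappa/M\rceil$. Hence the running average considered in [1, Theorem 4] obeys, for every $k$,
$$0\le h^*-\frac1k\sum_{\kappa=1}^kh\big(\mu(\lceil\kappa/M\rceil)\big)\le\frac{M\Gamma B\rho}{k}.$$
The order $1/k$ cannot be improved, even for continuous loads. The gaps are nonnegative, so a single suboptimal price already contributes this order.

**Remark 1.** The constants are large, and the theorem is a statement about attainable rates, not a tuned controller. We do not know whether $\Lambda$ can be replaced by a polynomial in (7). Independently of $\Lambda$, (6) puts the average of $x(t)$ within $\sqrt{2\Gamma B\rho/(\sigma T)}$ of $z^*$. Rounding changes the average power of each slow device by at most $\Delta_{i,d}/(2T)$. The voltage guarantee concerns time averages, not individual frames.

The cost in (7) is the relaxed cost, as in [1]. Since Lemmas 1–2 do not need a differentiable dual function, we can also dispense with relaxation and bound the cost actually incurred.

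**Theorem 2.** *Let each $\mathcal Z_i$ be any nonempty compact set of implementable injections, and let each $C_i$ be any continuous function. Suppose that $h$ attains its maximum $h^*$ over $\mathbb R^n_+$. Let the customers implement best responses $z(t)=x(t)$, with ties broken arbitrarily. Then Algorithm 2 satisfies (6) without the term containing $\sigma$, as well as (ii) and (iii).*

*Moreover, every schedule $z'(t)\in\mathcal Z$ with $\limsup_T\frac1T\sum_{t\le T}g(z'(t))\le0$ has $\liminf_T\frac1T\sum_{t\le T}C(z'(t))\ge h^*$.*

The incurred cost is therefore optimal on average up to $O(1/T)$, without the uniqueness and polyhedrality conditions of [9]. In this rounding-free case, summability of the dual gaps alone is available from [11] with a better constant. The main addition is (7).

Finally, the operator need not know $B$ or $\rho$. Start Algorithm 2 with $B=\rho=1$. Double both and restart whenever the current run starts more than $J$ stages, or its frames $I$ violate one of the observable conditions
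$$V_I\le2nJ\rho,\qquad\hat S_I\le3\Gamma\Lambda B\mathbf 1,\qquad-\sum_{t\in I}\hat g_t^\top\mu(t)\le2\Gamma\Lambda B\rho.\tag{8}$$

**Proposition 1.** *This scheme restarts finitely often. It satisfies Theorems 1–2 with the displayed constants replaced by finite constants independent of $T$.*

## IV. Application Scenario

Consider one node with a fast device $p_F\in[-1,0]$ and a slow device with rates $\{0,1\}$. The slow device has the private relaxed set $[0,\vartheta]$, where $\vartheta\in[\frac14,\frac34]$. In shifted and scaled units, let $M=1$ and
$$\hat v=p_F+p_S,\qquad-1\le\hat v\le\tfrac12,\qquad C=\tfrac12p_F^2-p_F+\tfrac12p_S^2-2p_S.$$
Assumptions 1–2 hold. An optimal multiplier is $(0,0)$ for $\vartheta\le\frac12$ and $(0,\vartheta+\frac12)$ otherwise. Theorem 1 thus applies with $B=2$ and $\rho=3$, and bounds the cumulative gap by one constant for all $\vartheta$ and $T$. Keeping either component of the algorithm of [1] destroys this property.

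**Proposition 2.** *In this scenario:*

*(a) Suppose that, given the past, the slow device is on with probability equal to its response, as in [1]. For every causal, possibly randomized, price rule and every $T$, there is a $\vartheta$ with*
$$\mathbb E\sum_{t=1}^T[h^*-h(\mu(t))]\ge\sqrt T/64.$$

*(b) Suppose that the device uses error diffusion and that the operator uses the update $\mu(t+1)=[\mu(t)+\varepsilon_t\hat g_t]_+$ of [1], with nonincreasing $\varepsilon_t>0$ and $\sum_t\varepsilon_t=\infty$. For $\vartheta=\frac14$, the sum of the dual gaps is infinite.*

## V. Conclusion

Discrete loads need not worsen the order at which price-based voltage regulation converges on average. Error diffusion, combined with bisection and repayment, gives a finite cumulative dual gap, convergent prices, and $O(1/k)$ errors in average cost and voltage. Whether the last two bounds hold with constants polynomial in the network size remains open.

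## References

[1] X. Zhou, Z. Liu, E. Dall'Anese, and L. Chen, "Stochastic dual algorithm for voltage regulation in distribution networks with discrete loads," *IEEE SmartGridComm*, 2017, arXiv:1708.03613.

[2] X. Zhou, E. Dall'Anese, L. Chen, and A. Simonetto, "An incentive-based online optimization framework for distribution grids," *IEEE Trans. Autom. Control*, 2018.

[3] X. Zhou, E. Dall'Anese, and L. Chen, "Online stochastic optimization of networked distributed energy resources," arXiv:1711.09953.

[4] A. Bernstein, N. J. Bouman, and J.-Y. Le Boudec, "Real-time minimization of average error in the presence of uncertainty and convexification of feasible sets," arXiv:1612.07287.

[5] A. Bernstein and E. Dall'Anese, "Real-time feedback-based optimization of distribution grids: A unified approach," arXiv:1711.01627.

[6] V. Valls and D. J. Leith, "A convex optimization approach to discrete optimal control," arXiv:1701.02414.

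[7] A. N. Sahu et al., "Rethinking gradient sparsification as total error minimization," arXiv:2108.00951.

[8] A. Koloskova, R. McKenna, Z. Charles, K. Rush, and B. McMahan, "Gradient descent with linearly correlated noise: Theory and applications to differential privacy," arXiv:2302.01463.

[9] S. Supittayapornpong, L. Huang, and M. J. Neely, "Time-average optimization with non-convex decision set and its convergence," arXiv:1610.02617.

[10] S. Gollapudi et al., "Contextual recommendations and low-regret cutting-plane algorithms," arXiv:2106.04819.

[11] Y. Cai et al., "Efficient online inverse optimization with $O(d)$ regret," arXiv:2609.13440.

[12] S. Sakaue, "Tight regret bound for online inverse linear optimization via multiscale matrix weights," arXiv:2609.26978.

[13] A. Gupta et al., "Optimal and efficient online inverse optimization," arXiv:2610.08735.

[14] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988, ch. 3.

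[15] N. Bansal, M. Böhm, M. Eliáš, G. Koumoutsos, and S. W. Umboh, "Nested convex bodies are chaseable," *SODA*, 2018.

## Appendix

### A. Proof of Lemma 1

Dividing $h$, $g_t$, and $\hat g_t$ by $B$, we may take $B=1$. We use induction on $m$. For $m=0$, both quantities vanish. Let $m\ge1$, and note that $\Lambda_{m-1}\ge m$ and $\Theta\ge104$. Write $P=P_{W,Q}$ for the current $W$.

*Step 1: The probes are well defined.* If $K_l$ has length at most $w_j$, its test leaves a nonempty interval of length at most $w_j/2+w_j/4=w_{j+1}$. Hence in round $j$ the sides of $K$ are at most $w_j$, and those of $W$ are at most $17w_j$. In a test, $b\in K_l\subseteq W_l$.

The boxes $W$ are nested, so any face touched by the current $W$ was touched by all earlier ones. Therefore $P(Z)=Z$ at all times. If $Z_i>0$, then $W$ does not touch the top in coordinate $i$. This gives $i\in F$ and $\max W_i\ge\max K_i+8w_j$, so the repayment position lies in $W_i$. The case $Z_i<0$ is symmetric.

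All recursive calls are thus admissible and post points of $W\subseteq Q$, and every probe takes at least one frame. This step uses neither (2) nor (4).

*Step 2: Localization.* Fix a maximizer $y$ of $h$ on $Q$. By (2), every frame contributes a nonnegative amount to the regret against $y$. We show by induction over the probes that $y\in K$.

Suppose that $y\in K$ at the start of Probe$(l,b,H)$ in round $j$. Then $|b-y_l|\le2w_j$. Every endpoint of $W_i$ is within $9w_j$ of $y_i$. An endpoint that is not the corresponding endpoint of $Q_i$ is at least $8w_j$ from $y_i$.

Let $I'$ be an initial segment of this probe, and put
$$\hat S=\hat S_{I'},\qquad\psi_i=\max_{\nu_i\in W_i}\hat S_i(\nu_i-y_i).$$
The distance bounds give
$$8w_j|P(\hat S)_i|\le\psi_i\le9w_j|\hat S_i|.\tag{9}$$

Choose $\nu\in W$ with $\nu_l=b$ that attains $\psi_i$ for every $i\ne l$. The lemma for $m-1$ gives $\mathcal R_{I'}(\nu)\le17\Lambda_{m-1}w_j$. By (4),
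$$|(\hat S-S_{I'})^\top(\nu-y)|\le9mw_j\le9\Lambda_{m-1}w_j.$$
Using (3) and $26\Lambda_{m-1}=\Theta/4$, we obtain
$$\mathcal R_{I'}(y)+\hat S_l(b-y_l)+\sum_{i\ne l}\psi_i\le\Theta w_j/4.\tag{10}$$
The first and third terms are nonnegative. A test ending with $\hat S_l\ge\Theta$ therefore implies $y_l\ge b-w_j/4$. A test ending with $\hat S_l\le-\Theta$ implies $y_l\le b+w_j/4$. Thus $y$ remains in $K$, and (9)–(10) hold for all probes.

*Step 3: The vector $Z$ stays bounded.* From (9), (10), and $|b-y_l|\le2w_j$,
$$\sum_{i\ne l}|P(\hat S)_i|\le\frac\Theta{32}+\frac{|\hat S_l|}4.\tag{11}$$
As a function of $S_i$, the quantity $|P(S)_i|$ is the absolute value, the positive part, the negative part, or zero. Each of these is subadditive, so
$$|P(Z+\hat S)_i|\le|Z_i|+|P(\hat S)_i|.$$
Also $|\hat S_l|\le H+1$ throughout a probe. A test thus increases $\|Z\|_1$ by at most
$$\Theta/32+\tfrac54(\Theta+1)\le1.3\,\Theta.$$

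Now consider a repayment in coordinate $l$, with $Z_l\ge3\Theta$; the other sign is symmetric. Since $b-y_l\ge w_j$, (10) gives $\hat S_l\le\Theta/4$ throughout. If the probe ends, it must end with $-2\Theta-1\le\hat S_l\le-2\Theta$. Then $|Z_l|$ decreases by $|\hat S_l|$. By (11), $\|Z\|_1$ decreases by at least
$$\tfrac34|\hat S_l|-\Theta/32>1.3\,\Theta.$$

If a test is not followed by a repayment, then $\|Z\|_1\le3m\Theta$, because $Z$ vanishes outside $F$. By induction, $\|Z\|_1\le3m\Theta$ before every test. Consequently $\|Z\|_1\le(3m+1.3)\Theta$ before every probe.

Fix the segment $I$ in the lemma. If its last probe is unfinished, apply the update of $Z$ to that partial probe for the purpose of the analysis. This adds at most $\Theta/32+\frac54(2\Theta+1)\le2.6\,\Theta$ to the norm. In all cases the final value satisfies
$$\|Z^{\rm end}\|_1\le7m\Theta.\tag{12}$$

*Step 4: Summation.* Fix $\nu\in Q$. For each probe, let $D=Z+\hat S-P(Z+\hat S)$, where $Z$ is the value before the probe.

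If $D_i>0$, then $W$ touches the top in coordinate $i$. Hence $Z_i\le0$ and $D_i\le\hat S_i$, so
$$D_i(\nu_i-y_i)\le\hat S_i(\max W_i-y_i)=\psi_i.$$
The bound $D_i(\nu_i-y_i)\le\psi_i$ holds symmetrically for $D_i<0$, and trivially for $D_i=0$. By (9)–(10), each probe of round $j$ satisfies
$$\mathcal R_{I'}(y)+D^\top(\nu-y)\le\big(\Theta/4+11|\hat S_l|\big)w_j\le23\,\Theta w_j.$$

The updates telescope to $\hat S_I=Z^{\rm end}+\sum D$. Each round has at most $2m$ probes, and $\sum_jw_j=4w$. By (3), (4), and (12),
$$\begin{aligned}\mathcal R_I(\nu)&\le\sum_{\text{probes}}\big[\mathcal R_{I'}(y)+D^\top(\nu-y)\big]+w\|Z^{\rm end}\|_1+mw\\&\le(184+7+1)m\Theta w=19968\,m\Lambda_{m-1}w\le\Lambda_mw.\end{aligned}$$

Finally, a probe of round $j$ has variation at most $17\Lambda_{m-1}w_j$. The move to the next probe stays in the current $W$, so it adds at most $17mw_j$. Summing gives $V_I\le272\,m\Lambda_{m-1}w\le\Lambda_mw$. ∎

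### B. Proof of Lemma 2

*Step 1: The ellipsoid update.* The product in (5) is nonpositive when $-\frac1{4n}\le u^\top\xi\le1$. Hence the new ellipsoid contains
$$\big\{\nu\in E:\ s^\top(\nu-c)\ge-\|L^\top s\|_2/(4n)\big\}.\tag{13}$$
Let $\xi_\perp$ be the component of $\xi$ orthogonal to $u$. Completing the square turns the inequality in (5) into
$$\|\xi_\perp\|_2^2+(1+\tfrac1n)(u^\top\xi-\xi_0)^2\le\eta$$
for some $\xi_0$, where
$$\eta=1+\frac1{4n^2}+\frac{(1-\frac1{4n})^2}{4n(n+1)}\le1+\frac1{2n^2}.$$
Since $n\ge2$, the squared ratio of the new volume to the old one is
$$\frac{\eta^n}{1+1/n}\le\exp\Big(\frac1{2n}-\frac1n+\frac1{2n^2}\Big)\le e^{-1/(4n)}.$$

*Step 2: An inequality for one stage.* Let $I'$ be an initial segment, possibly empty, of a stage with $W\ne\emptyset$. Put $\hat S=\hat S_{I'}$ and $s=P_{W,Q_0}(\hat S)$. Let $\nu'$ maximize $\hat S^\top\nu'$ over $W$. For $\nu\in Q_0$, Lemma 1, (3), and (4) give
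$$\mathcal R_{I'}(\nu)\le2B\rho+nB\rho+\hat S^\top(\nu-\nu').$$
If $s_l=0\ne\hat S_l$, then $\nu'_l$ is the endpoint of $[0,\rho]$ in the direction of $\hat S_l$, so $\hat S_l(\nu_l-\nu'_l)\le0$. If $s_l\ne0$, then $s_l=\hat S_l$ and $\nu'_l=c_l+r\operatorname{sign}s_l$. Therefore
$$\mathcal R_{I'}(\nu)\le2nB\rho+s^\top(\nu-c)-r\|s\|_1.\tag{14}$$

*Step 3: The number of stages.* The cube $U=\mu^*+[-r,r]^n$ lies in the initial ellipsoid. We show that every update retains it.

In a stage with $W=\emptyset$, we have $s^\top(\nu-c)>0$ on $U$. At the end of any other stage, (14) and $\mathcal R_{I'}(\mu^*)\ge0$ give
$$\min_{\nu\in U}s^\top(\nu-c)=s^\top(\mu^*-c)-r\|s\|_1\ge-2nB\rho\ge-\frac{\|L^\top s\|_2}{4n}.$$
In both cases $U$ lies in the set (13). After $j$ updates we therefore have
$$(2r)^n\le e^{-j/(8n)}(2\sqrt n\rho)^n,$$
which gives $j\le J-1$. So at most $J$ stages are started, and the last one never ends.

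*Step 4: The bounds.* Consider an initial segment $I'$ of a stage at whose end the stopping condition fails. Since $\mu^*\in E$,
$$s^\top(\mu^*-c)\le\|L^\top s\|_2<8n^2B\rho.$$
By (14) and $2n\le n^2$,
$$\mathcal R_{I'}(\mu^*)+r\|s\|_1\le9n^2B\rho.$$
In particular, $\|s\|_1\le9n^2\Lambda B$. For any $\nu\in Q_0$, (14) now gives
$$\mathcal R_{I'}(\nu)\le9n^2B\rho+\rho\|s\|_1\le9n^2(1+\Lambda)B\rho.$$

By (4), $\|g_t\|_\infty\le2B$. The final frame of a stage thus adds at most $2nB\rho\le n^2B\rho$ to either regret. Each stage contributes at most $10n^2B\rho$ against $\mu^*$ and at most $10n^2\Lambda B\rho$ against $\nu$.

The variation within a stage is at most $2r\Lambda=2\rho$, and the move between stages is at most $n\rho$. Summing over at most $J$ stages proves the lemma. ∎

### C. Proof of Theorem 1

The point $z^*$ minimizes the $\sigma$-strongly convex function $\mathcal L(\cdot,\mu^*)$ over $\mathcal Z$, with value $h^*$. Hence (2) gives
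$$g_t^\top(\mu^*-\mu(t))\ge h^*-h(\mu(t))+\frac\sigma2\|x(t)-z^*\|_2^2.$$
Summing and applying Lemma 2 proves (i).

By Lemma 2, the total variation of $\mu(t)$ is at most $2nJ\rho$, so $\mu(t)$ converges. By (i), $h(\mu(t))\to h^*$. Continuity of $h$ proves (ii).

For (iii), let $I=\{1,\dots,T\}$. Since $\mathcal R_I(\mu^*)\ge0$, (3) and Lemma 2 give
$$S_I^\top(\nu-\mu^*)\le\Gamma\Lambda B\rho\qquad(\nu\in Q_0).\tag{15}$$
Taking $\nu=\mu^*+\frac\rho2e_l$ for each $l$ yields $S_I\le2\Gamma\Lambda B\mathbf 1$. The voltage bound follows from (4).

Next, (2) with $\nu=0$ and $h(\mu(t))\le h^*$ give
$$\sum_{t\in I}[C(x(t))-h^*]\le\mathcal R_I(0)\le\Gamma\Lambda B\rho.$$
Conversely, every $z\in\mathcal Z$ satisfies
$$C(z)-h^*\ge-\mu^{*\top}g(z).\tag{16}$$
Sum (16) over $z=x(t)$ and apply (15) with $\nu=2\mu^*$. This bounds the same sum below by $-\Gamma\Lambda B\rho$. ∎

### D. Proof of Theorem 2

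The function $h$ is a minimum of affine functions with bounded slopes, so it is still concave and Lipschitz. Relation (2) holds for every best response, and (4) holds because $\hat g_t=g_t$. Thus Lemmas 1–2 apply.

Appendix C used convexity only to obtain the term containing $\sigma$, so its other conclusions remain valid. The last assertion follows by averaging (16) along $z'(t)$ and using $\mu^*\ge0$. ∎

### E. Proof of Proposition 1

By Step 1 of Appendix A, Search is well defined for any positive parameter values. Let $B_0$ be a constant for which (4) holds. For the frames $I$ of any run, summation by parts gives
$$\Big|\sum_{t\in I}(\hat g_t-g_t)^\top\mu(t)\Big|\le B_0(n\rho+V_I).\tag{17}$$

Suppose that a run has $B\ge B_0$ and $\rho\ge2\|\mu^*\|_\infty$. Since (4) holds on all intervals, Lemma 2 and (7) apply from the start of this run. They give the bound on the number of stages and the first two conditions in (8). By (17),
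$$-\sum_{t\in I}\hat g_t^\top\mu(t)\le\mathcal R_I(0)+3nJB\rho\le2\Gamma\Lambda B\rho,$$
which is the third condition. Such a run is never abandoned, so there are finitely many restarts.

In the last run, (8) holds forever, whether or not its parameters are large enough. Thus $V_I$ is bounded. By (4) with $B_0$, the entries of $S_I$ are bounded above. By (17), so is $\mathcal R_I(0)$. Hence $\mathcal R_I(\nu)=\mathcal R_I(0)+S_I^\top\nu$ is bounded above for each fixed $\nu\ge0$.

The finitely many earlier frames change these bounds by constants. Appendix C needs only bounded variation and upper bounds on the regret against $0$, $\mu^*$, $2\mu^*$, and $\mu^*+\frac\rho2e_l$. Its conclusions follow. ∎

### F. Proof of Proposition 2

Put $\lambda=\overline\mu-\underline\mu$. The fast response is the projection of $1-\lambda$ onto $[-1,0]$, and the slow response is the projection of $2-\lambda$ onto $[0,\vartheta]$. For $\lambda\le1$, the response is $(0,\vartheta)$. Writing $C_0=C(0,\vartheta)$, we have
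$$h(\mu)\le C_0+\lambda(\vartheta-\tfrac12)-\tfrac32\underline\mu,\tag{18}$$
with equality for $\lambda\le1$.

(a) Let $\gamma=1/(8\sqrt T)$. Let $\mathbb P_\pm$ be the laws of the first $T$ frames for $\vartheta=\frac12\pm\gamma$. By (18), the gap in frame $t$ is at least $\gamma/2$ in the plus instance if $\lambda(t)\le\frac12$, and in the minus instance if $\lambda(t)>\frac12$.

At any given price, the fast responses in the two instances agree. The two on-probabilities $\pi,\pi'$ either agree or both lie in $[\frac12-\gamma,\frac12+\gamma]$. Their relative entropy is zero in the first case. In the second it is at most
$$\frac{(\pi-\pi')^2}{\pi'(1-\pi')}\le\frac{4\gamma^2}{15/64}=\frac4{15T}.$$
The chain rule and Pinsker's inequality bound the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ by $\sqrt{2/15}<\frac12$. Hence, for every $t\le T$,
$$\mathbb P_+[\lambda(t)\le\tfrac12]+\mathbb P_-[\lambda(t)>\tfrac12]\ge\tfrac12.$$
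The two expected cumulative gaps sum to at least $T\gamma/4$. One of them is at least $T\gamma/8=\sqrt T/64$.

(b) For $\vartheta=\frac14$, (18) gives $h^*=C_0$ and
$$h^*-h(\mu)\ge\tfrac14\overline\mu+\tfrac54\underline\mu.$$
Suppose that the gaps are summable. Then $\mu(t)\to0$, and the response is eventually $(0,\frac14)$.

From then on the slow device is on at least once in any five consecutive frames, since otherwise its accumulated error would change by $5/4>1$. After each such frame $t$, we have $\overline\mu(t+1)\ge\varepsilon_t/2$, so the next gap is at least $\varepsilon_t/8$. Since $\varepsilon_t$ is nonincreasing and not summable, the sum over these frames diverges. This is a contradiction. ∎
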